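\documentclass[10pt]{article}
\usepackage{fullpage,times,natbib,amsmath,amssymb,amsthm,mathtools,enumerate,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\title{Global Optimality of Convex Potentials via a Single Neuron\\
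with Application to Training Input-Convex Networks for Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give global convergence guarantees for training input-convex neural networks on the dual of the quadratic optimal transport problem. The weights of such a network are non-negative, so stationarity yields only inequalities, and the usual arguments based on universal approximation do not apply. We prove that these inequalities are enough. For an arbitrary target and a source with an almost everywhere continuous density, a convex potential is optimal if and only if no single neuron placed on top of it lowers the objective. For mildly regular densities, if the transported distribution is at distance $\delta$ from the target in $\real^d$, then a randomly drawn neuron is a descent direction with probability at least of order $\delta/d$, whatever the potential. As a consequence, any input-convex network followed by a suitable finite chain of softplus neurons has only near-optimal stationary points, and projected stochastic gradient descent approximates the optimal map from every initialization. We also show that progressive training, which appends one random ReLU neuron and takes one stochastic gradient step at a time, converges almost surely to the exact optimal map, at a polynomial rate in fixed dimension when both densities are regular. The optimal map is never assumed to be continuous.
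\end{abstract}

\tableofcontents

\section{Introduction}
Optimal transport supplies machine learning with a distance between probability distributions and with a map that carries one distribution to another. For the quadratic cost, both are encoded by one convex function, the Brenier potential. \citet{TJ} proposed to compute this function by restricting the dual transport problem to input-convex neural networks (ICNNs) \citep{AXK} and running projected stochastic gradient descent. They also suggested enlarging the network progressively during training. The approach has since been developed into minimax and amortized solvers \citep{MTOL,Amos} and applied to problems such as the prediction of single-cell responses \citep{Bunne}.

The error of the method has three sources. The {\em approximation} error tends to zero as the network grows \citep{CSZ}. The {\em statistical} error of an exact minimizer has been studied in depth \citep{HR,DNP}. Much less is known about the {\em optimization} error. The objective is not convex in the weights. Existing guarantees for the learned map either concern a global minimizer or are stated in terms of the unknown distance from the optimal value \citep{MTOL}. At an interior stationary point, \citet[Theorem~3.5]{TJ} obtain equality of finitely many moments. However, the parameter set of an ICNN has a boundary, where weights vanish, and there even these equalities become inequalities.

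This leaves open whether first-order training of an ICNN can be guaranteed to find the optimal transport map.

\subsection{This Paper}
We show that it can, both for a fixed network with a suitable head and for a growing network.

\paragraph{Methodology:}
We test a potential $f$ by feeding it into one further neuron, together with an affine function of the input. The neuron raises $f$ near the point where $f$ has a prescribed slope, and the result is again convex. The opposite perturbation is in general not convex. Hence a neuron can detect that the current map sends too much mass to a region, but not that it sends too little. The regions are sections of $f$, whose shapes are unknown and may be very degenerate. See Section~\ref{sec:method}.

\paragraph{Theoretical Properties:}
Theorem~\ref{thm:exact} shows that these one-sided tests characterize the Brenier potential, for an arbitrary target. Theorem~\ref{thm:random} bounds the error of any potential by the probability that a random neuron is a descent direction. The bound is uniform over all convex functions, and its constants are polynomial in the dimension. Theorem~\ref{thm:landscape} deduces that a finite softplus head removes all bad stationary points of an arbitrary ICNN.

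\paragraph{Practical Implications:}
Section~\ref{sec:practical} shows that the position of the new neuron matters: any number of neurons added in parallel can fail where one on top succeeds. It also extends the guarantees to arbitrary data sets by adding noise, and states the cost of high dimension. Section~\ref{sec:prior} discusses earlier work.

Section~\ref{sec:numerics} contains the two convergence theorems for stochastic gradient training. Proofs are collected in the appendix.

\subsection{Background on Optimal Transport Theory}
Let $\B$ be the closed unit ball of $\real^d$ and $|\B|$ its volume. Throughout, the target $\mu$ and the source $\nu$ are probability measures on $\B$, and $\nu$ has a density. A {\em potential} is a continuous convex function on $\B$. For continuous $f:\B\to\real$, the conjugate
\[
f^\star(y)=\max_{x\in\B}\,[\ip xy-f(x)]
\]
is convex and $1$-Lipschitz on $\real^d$. At a point of differentiability the maximizer is unique and equals $\nabla f^\star(y)$. The objective, the approximate map, and the transported distribution are
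\[
J(f)=\int f\ud\mu+\int f^\star\ud\nu,\qquad T_f=\nabla f^\star,\qquad \lambda_f=T_f\#\nu .
\]
We use Kantorovich duality and Brenier's theorem in the following form \citep[Theorems 2.9 and 2.12]{Villani}.

\begin{theorem}
The minimum of $J$ is attained at a $1$-Lipschitz potential $f_\circ$. It equals the maximum of $\int\ip xy\ud\pi$ over couplings $\pi$ of $\mu$ and $\nu$. The map $T_\circ=T_{f_\circ}$ is the unique optimal transport map from $\nu$ to $\mu$.
\end{theorem}

Write $\gap(f)=J(f)-J(f_\circ)$. With the cost $\frac12|x-y|^2$, this is exactly the error of the estimate of $\W_2^2(\mu,\nu)$ obtained from $f$. Inserting $x=T_f(y)$ in the definition of $(f+u)^\star(y)$ gives
\begin{equation}\label{eq:subgrad}
J(f+u)\ge J(f)+\int u\ud(\mu-\lambda_f)
\end{equation}
for every continuous $u$. The choice $u=f_\circ-f$ shows that $\lambda_f=\mu$ implies $\gap(f)=0$, and that
\begin{equation}\label{eq:gapW}
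\gap(f)\le (R+1)\,\W_1(\lambda_f,\mu)\qquad\text{if $f$ is $R$-Lipschitz.}
\end{equation}
Finally, if $f_t=f+tu+o(t)$ uniformly on $\B$, then Danskin's theorem and dominated convergence give
\begin{equation}\label{eq:deriv}
J(f_t)=J(f)+t\int u\ud(\mu-\lambda_f)+o(t);
\end{equation}
compare \citet[Theorem~6.1]{TJ}.

\section{Proposed Training Methodology}\label{sec:method}
An ICNN applies convex non-decreasing activations to non-negative combinations of earlier neurons plus arbitrary affine functions of the input. Let $f$ be any potential, for instance the output of such a network. Define
\[
D(x,y)=f(x)+f^\star(y)-\ip xy\ \ge 0,\qquad x\in\B,\ y\in\real^d .
\]
This function vanishes exactly when $x\in\partial f^\star(y)$, and it is $2$-Lipschitz in $y$. An affine function of slope $y$ can be written as $\ell(x)=\ip xy-f^\star(y)+h$, so that $\ell-f=h-D(\cdot,y)$.

\paragraph{One Neuron on Top.}
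A {\em ReLU neuron} with weight $t\in[0,1]$ replaces $f$ by
\begin{equation}\label{eq:relu}
(1-t)f+t\ell+t\,(f-\ell)_+\;=\;f+t\,(h-D(\cdot,y))_+ .
\end{equation}
A {\em softplus neuron} at temperature $\tau>0$, with activation $\sigma_\tau(v)=\tau\log(1+e^{v/\tau})$, replaces $f$ by
\begin{equation}\label{eq:soft}
\ell+\sigma_\tau(f-\ell)\;=\;f+\tau\log\bigl(1+t\,e^{-D(\cdot,y)/\tau}\bigr),\qquad t=e^{h/\tau}.
\end{equation}
Both are ICNN layers, and both leave $f$ unchanged at $t=0$. Set
\[
\Gamma(y,h)=\int (h-D(\cdot,y))_+\ud(\lambda_f-\mu),\qquad
\Lambda_\tau(y)=\int e^{-D(\cdot,y)/\tau}\ud\lambda_f,\qquad
M_\tau(y)=\int e^{-D(\cdot,y)/\tau}\ud\mu .
\]
By \eqref{eq:deriv}, the derivative of $J$ at $t=0$ is $-\Gamma(y,h)$ for \eqref{eq:relu} and $-\tau(\Lambda_\tau-M_\tau)(y)$ for \eqref{eq:soft}. We call a neuron a {\em descent direction} if this derivative is negative. The two activations are related by
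\begin{equation}\label{eq:mixture}
\Lambda_\tau(y)-M_\tau(y)=\tau^{-2}\int_0^\infty\Gamma(y,h)\,e^{-h/\tau}\ud h .
\end{equation}

\paragraph{A Softplus Head.}
Let $\{g_\vartheta:\vartheta\in\Theta_0\}$ be any family of potentials, which we call the {\em body}. Fix slopes $y_1,\dots,y_K\in\B$. Applying $K$ softplus neurons with these slopes one after another produces, up to an additive constant,
\begin{equation}\label{eq:head}
f_\theta(x)=\tau\log\Bigl(w_0\,e^{g_\vartheta(x)/\tau}+\sum_{j=1}^K w_j\,e^{\ip x{y_j}/\tau}\Bigr),\qquad \theta=(\vartheta,w)\in\Theta=\Theta_0\times\Delta_K ,
\end{equation}
where $\Delta_K$ is the probability simplex in $\real^{K+1}$. The bias of neuron $j$ is $\tau\log w_j$, and $w_j=0$ switches it off. The training problem is to minimize $\tilde J(\theta)=J(f_\theta)$ over $\Theta$.

\section{Theoretical Properties}\label{sec:theory}
The quantitative results use the following condition. For a function $p$ on $\real^d$, let $\overline p_r(x)$ and $\underline p_r(x)$ be its supremum and infimum over the open ball of radius $r$ around $x$.

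\begin{definition}
Let $L\ge1$. A probability measure on $\B$ is {\em $L$-regular} if it has a density $p$, vanishing outside $\B$, such that
\[
\int_{\real^d}\bigl(\overline p_r-\underline p_r\bigr)\ud x\le Lr\qquad\text{for }0<r\le 1/L .
\]
\end{definition}

Such a density is continuous almost everywhere. The uniform measure on a ball of radius $s$ is $(3d/s)$-regular, because $(1+t)^d-(1-t)^d\le 3dt$ for $0\le t\le 1/(3d)$. Mixtures of $L$-regular measures are $L$-regular. The condition therefore allows jumps, holes and disconnected supports, and with them discontinuous optimal maps.

\subsection{One-sided Moment-matching}
Our first result needs no assumption on the target.

\begin{theorem}\label{thm:exact}
Let $\mu$ be arbitrary, and let $\nu$ have a density that is continuous almost everywhere. For a potential $f$, the following are equivalent.
\begin{enumerate}[(i)]
\item $f$ minimizes $J$.
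\item $\lambda_f=\mu$, that is, $T_f$ is the optimal transport map.
\item No ReLU neuron \eqref{eq:relu} with slope in $\supp\nu$ is a descent direction.
\item No softplus neuron \eqref{eq:soft} with slope in $\supp\nu$, at any temperature, is a descent direction.
\end{enumerate}
\end{theorem}

The substance is that the {\em inequalities} $\Lambda_\tau\le M_\tau$ force the {\em equality} $\lambda_f=\mu$. The proof, in Appendix~\ref{app:exact}, exhausts a given positive function from below by non-negative mixtures of the kernels $e^{-D(\cdot,y)/\tau}$. It rests on a bounded-overlap estimate that holds for every convex function.

\subsection{Descent along a Random Neuron}
Theorem~\ref{thm:exact} does not say how to find the neuron. The next result shows that it is enough to draw its slope from $\nu$ and to use a single temperature. Its proof is in Appendix~\ref{app:random}.

\begin{theorem}\label{thm:random}
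There is an absolute constant $C_0\ge1$ with the following property. Let $\mu$ and $\nu$ be $L$-regular, let $0<\eps\le1$, and set $\tau=\eps^6/(2d^2)$. For a potential $f$, let
\[
\calD=\bigl\{y:\ \Lambda_\tau(y)>e^{\eps}M_\tau(y)+\tau^{d+1}\bigr\}.
\]
Then
\begin{equation}\label{eq:main}
\W_1(\lambda_f,\mu)\le C_0\bigl(d\,\nu(\calD)+d^2L\eps\bigr).
\end{equation}
\end{theorem}

Every slope in $\calD$ gives a descent direction. Suppose that $\W_1(\lambda_f,\mu)\ge\delta$, and take any $\eps\le\delta/(2C_0d^2L)$. Then a softplus neuron with slope drawn from $\nu$ is a descent direction with probability at least
\[
\frac{\delta}{2C_0\,d}.
\]
Thus $O(d/\delta)$ fresh random neurons, initialized at zero, make any given network with error $\delta$ non-stationary with probability $0.99$. This number does not depend on the size, depth or weights of the network.

The idea of the proof is to bound $\log M_\tau$ from above and $\log\Lambda_\tau$ from below by expressions that are {\em linear} in $f^\star$ and exact for quadratics. Linearity allows us to average over $y$. The averaged inequality says that a Gaussian smoothing of $f^\star$ is nearly a subsolution of the Monge--Amp\`ere equation. A subsolution with the right total mass is a solution.

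\subsection{Approximate Transport Map}
The next proposition converts these bounds into bounds on the map. It also provides the smoothness needed for gradient steps. See Appendix~\ref{app:map}.

\begin{proposition}\label{prop:map}
Let $\nu$ be $L$-regular and $\mu$ arbitrary. For every potential $f$ and every $s$-Lipschitz function $u$,
\begin{align}
\|T_f-T_\circ\|_{L^1(\nu)}&\le 4d\sqrt{L\min\{\gap(f),\,2\W_1(\lambda_f,\mu)\}},\label{eq:map}\\
J(f+u)&\le J(f)+\int u\ud(\mu-\lambda_f)+4d^2Ls^2 .\label{eq:descent}
\end{align}
\end{proposition}

Since the maps take values in $\B$, convergence in $L^1(\nu)$ implies convergence in $L^2(\nu)$.

\subsection{Optimization Landscape}
In \eqref{eq:head} the order of the neurons is immaterial, so each of them acts as if it were on top. This turns Theorem~\ref{thm:random} into a statement about a fixed architecture. Call $\theta=(\vartheta,w)$ {\em stationary in $w$} if the derivative of $\tilde J(\vartheta,\cdot)$ at $w$ in the direction $w'-w$ is non-negative for all $w'\in\Delta_K$. Every local minimum, every first-order stationary point on $\Theta$, and every critical point with respect to the biases has this property.

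\begin{theorem}\label{thm:landscape}
Let $0<\eps\le1$ and $\tau=\eps^6/(2d^2)$. Let $y_1,\dots,y_K$ be an $(\eps\tau/4)$-net of $\B$; one exists with $K\le(18d^2/\eps^7)^d$. For every body, all $L$-regular $\mu$ and $\nu$, and every $\theta$ that is stationary in $w$,
\begin{equation}\label{eq:landscape}
\W_1(\lambda_{f_\theta},\mu)\le C_0d^2L\eps,\qquad
\|T_{f_\theta}-T_\circ\|_{L^1(\nu)}\le 6d^2L\sqrt{C_0\eps}.
\end{equation}
If $g_\vartheta$ is $R$-Lipschitz with $R\ge1$, then also $\gap(f_\theta)\le 2C_0Rd^2L\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:landscape}. The comparison is with the true optimal map, so \eqref{eq:landscape} accounts for the approximation and optimization errors together. The theorem also covers stationary points at which the whole head is switched off. There it certifies that the body alone is nearly optimal.

\section{Practical Implications}\label{sec:practical}

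\subsection{Where to Add a Neuron; Depth versus Width}
For an unconstrained network, a standard way to leave a stationary point is to add a neuron in parallel. For an ICNN this can fail, even if infinitely many neurons are available and the existing network may be rescaled.

\begin{example}\label{ex:width}
Let $d\ge2$, and let $a_1,a_2,a_3$ have length $1/2$ and sum zero. Let $U$ be the uniform measure on a small ball centered at the origin, and put
\[
\mu=\Bigl(\tfrac12\delta_0+\tfrac16\sum_j\delta_{a_j}\Bigr)*U,\qquad
\lambda=\Bigl(\tfrac13\sum_j\delta_{-a_j/2}\Bigr)*U .
\]
The inequality of \citet{Pop} states that every convex $\phi:\real\to\real$ satisfies
\[
\sum_j\phi(b_j)+3\,\phi\Bigl(\frac{b_1+b_2+b_3}3\Bigr)\ge2\sum_{i<j}\phi\Bigl(\frac{b_i+b_j}2\Bigr).
\]
Hence $\int u\ud(\mu-\lambda)\ge0$ for every ICNN $u$ with one hidden layer. This integral is positive for $u=|x|^2$. It is negative for $\max_j\ip{x}{-a_j}$, and therefore also for a log-sum-exp approximation $g$ of that function. Choose $c_1,c_2>0$ so that $f=c_1g+c_2|x|^2$ is $1$-Lipschitz on $\B$ and $\int f\ud(\mu-\lambda)=0$. Let $\nu=\nabla f\#\lambda$. Then $\lambda_f=\lambda$, and \eqref{eq:subgrad} gives
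\[
J(\alpha f+u)\ge J(f)\qquad\text{for all $\alpha\ge0$ and all ICNNs $u$ with one hidden layer.}
\]
Yet $\lambda_f$ and $\mu$ have disjoint supports. By Theorem~\ref{thm:exact}, one neuron on top of $f$ lowers the objective.
\end{example}

\subsection{Arbitrary Data}
Adding a little noise to the samples enforces regularity. The following consequence applies, for instance, to two finite data sets. It is proved in Appendix~\ref{app:landscape}.

\begin{corollary}\label{cor:noise}
Let $\mu_0$ and $\nu_0$ be arbitrary probability measures on $\frac12\B$, and let $0<s\le\frac12$. Let $\mu$ and $\nu$ be their convolutions with the uniform measure on $s\B$. Take an $R$-Lipschitz body, $R\ge1$, and the head of Theorem~\ref{thm:landscape} with $\eps=s^2/d^3$. If $\theta$ is stationary in $w$ for the pair $(\mu,\nu)$, then the gap of $f_\theta$ for the pair $(\mu_0,\nu_0)$ is at most $10C_0Rs$.
\end{corollary}

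\subsection{The Cost of Dimension}
The probability of descent in Theorem~\ref{thm:random} is inverse polynomial in $d$, but the guaranteed amount of descent is exponentially small. Accordingly, the head has $(d/\eps)^{O(d)}$ neurons, and the exponent of the rate in Theorem~\ref{thm:progressive} is of order $1/d$. An exponent of this order is unavoidable without further structure: from $N$ samples, even smooth densities cannot be learned in $\W_1$ faster than $N^{-O(1/d)}$ \citep{NWB}. We do not claim that the numerical constants in our exponents are sharp.

\section{Prior Art}\label{sec:prior}

\paragraph{Guarantees for Neural Transport.}
\citet{MTOL} bound the error of the learned map by the optimization errors of a minimax problem. \citet{HR} and \citet{DNP} analyze exact minimizers of an empirical version of $J$. \citet{DLV} prove, under convexity assumptions, that a gradient flow on the infinite-dimensional set of gradients of convex functions converges to the optimal map; networks enter there as a discretization. Stochastic algorithms are known to converge for formulations that are convex in the parameters, such as the semi-discrete and the kernelized entropic problems \citep{GCPB}. To our knowledge, Theorems~\ref{thm:landscape}, \ref{thm:sgd} and~\ref{thm:progressive} are the first global guarantees for first-order training of finite deep ICNNs on the objective $J$.

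\paragraph{Adding Neurons.}
Deepening a network one neuron at a time goes back to cascade-correlation \citep{FL}. Convergence results for layerwise training, such as that of \citet{HALS}, assume that each new block can make a definite amount of progress. Theorems~\ref{thm:exact} and~\ref{thm:random} prove a condition of this kind. For neurons added in parallel, the absence of an improving neuron implies optimality over the cone that the neurons generate \citep{Bach,HV,CB}. For an ICNN this cone is too small, as Example~\ref{ex:width} shows. \citet{LSLS} remove bad local minima in classification with an extra exponential neuron, whose weight may have either sign. Chains of max units were used by \citet{CSZ}, and log-sum-exp networks by \citet{CGP}, to prove universal approximation of convex functions.

\paragraph{Monge--Amp\`ere Techniques.}
The update \eqref{eq:relu} with $t=1$ is a continuous relative of the steps of \citet{OP} and of the auction algorithm \citep{Bert}, which work with a fixed finite set of points. Covering theorems for sections of a convex function were proved by \citet{CG} under a doubling hypothesis, which an arbitrary network need not satisfy. The proof of Theorem~\ref{thm:random} uses the transport inequality of \citet{Tal} in the dual form of \citet{BG}. It also borrows the idea of mollifying a subsolution of a Bellman equation from \citet{Krylov}. Estimates in the spirit of Lemma~\ref{lem:osc} appear in \citet{CDM}.

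\section{Numerical Optimization}\label{sec:numerics}
As in \citet{TJ}, we assume access to independent samples from $\mu$ and $\nu$, and to an exact oracle for the convex problem that defines $f^\star(y)$ and $T_f(y)$. No non-convex subproblem has to be solved. Both theorems below are proved in Appendix~\ref{app:sgd}.

\subsection{Projected SGD on a Fixed Network}
Algorithm~1 of \citet{TJ}, applied to all the parameters of \eqref{eq:head} with step size $\eta$ and fresh batches $X_i\sim\mu$, $Y_i\sim\nu$ of size $N_k$, reads
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\operatorname{Proj}_\Theta\Bigl(\theta_k-\frac{\eta}{N_k}\sum_{i=1}^{N_k}\bigl[(\nabla_\theta f_{\theta_k})(X_i)-(\nabla_\theta f_{\theta_k})(T_{f_{\theta_k}}(Y_i))\bigr]\Bigr).
\end{equation}
The slopes $y_j$ stay fixed.

\begin{theorem}\label{thm:sgd}
In the setting of Theorem~\ref{thm:landscape}, let $\Theta_0$ be compact and convex, and let $(x,\vartheta)\mapsto g_\vartheta(x)$ have a Lipschitz gradient on $\B\times\Theta_0$. If $\eta>0$ is small enough and $\sum_k1/N_k<\infty$, then for every initialization, almost surely,
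\[
\limsup_{k\to\infty}\W_1(\lambda_{f_{\theta_k}},\mu)\le C_0d^2L\eps,\qquad
\limsup_{k\to\infty}\|T_{f_{\theta_k}}-T_\circ\|_{L^1(\nu)}\le6d^2L\sqrt{C_0\eps}.
\]
\end{theorem}

The assumption on the body holds for ICNNs of any depth with bounded weights and softplus or squared ReLU activations.

\subsection{Progressive Training}
The second algorithm realizes the progressive training suggested by \citet[Section~4.2]{TJ}. It needs neither a temperature nor a target accuracy.

\begin{algo}\label{alg:grow}
Start from any $R$-Lipschitz potential $f_1$, with $R\ge1$. For $k=1,2,\dots$:
\begin{enumerate}
\item Draw a slope $y\sim\nu$ and an independent standard exponential height $h$. Set $\ell(x)=\ip xy-f_k^\star(y)+h$ and $u=(\ell-f_k)_+$.
\item Draw $k^2$ fresh pairs $X_i\sim\mu$, $Y_i\sim\nu$. Compute $\widehat\Gamma=k^{-2}\sum_i[u(T_{f_k}(Y_i))-u(X_i)]$.
\item Append the neuron with weight $t=\eta\widehat\Gamma_+$, that is, set $f_{k+1}=f_k+tu$.
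\end{enumerate}
\end{algo}

Step 3 is one projected stochastic gradient step on a weight initialized at zero.

\begin{theorem}\label{thm:progressive}
Let $\nu$ be $L$-regular and $0<\eta\le(64d^2LR^2)^{-1}$. Then each $f_k$ is an $R$-Lipschitz potential, and the following hold.
\begin{enumerate}[(i)]
\item For every target $\mu$, almost surely, $\gap(f_k)\to0$ and $T_{f_k}\to T_\circ$ in $L^2(\nu)$.
\item If $\mu$ is also $L$-regular, then $\E\gap(f_k)\le C\,k^{-1/(12d+38)}$, where $C$ depends only on $d,L,R,\eta$.
\end{enumerate}
Both conclusions persist if, after any step, the network is retrained in any way that keeps it convex and $R$-Lipschitz and does not increase $J$.
\end{theorem}

\appendix
\section{Proofs}
Write $F=f^\star$ and $\lambda=\lambda_f$, and let $q$ be the density of $\nu$. If $F$ is differentiable at $y'$, then
\begin{equation}\label{eq:breg}
D(\nabla F(y'),y)=F(y)-F(y')+\ip{\nabla F(y')}{y'-y}\le2|y-y'|,
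\end{equation}
and $\Lambda_\tau(y)=\int e^{-D(\nabla F(y'),y)/\tau}q(y')\ud y'$. The inequality $D(x,y+v)\ge0$ reads
\begin{equation}\label{eq:young}
\ip xv\le D(x,y)+F(y+v)-F(y).
\end{equation}
If potentials $f_n$ converge uniformly to $f$, then their conjugates converge uniformly, and by convexity $T_{f_n}\to T_f$ almost everywhere.

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}
The implication (ii)$\Rightarrow$(i) follows from \eqref{eq:subgrad}, (i)$\Rightarrow$(iii) is immediate, and (iii)$\Rightarrow$(iv) follows from \eqref{eq:mixture}. Assume (iv), so that $\Lambda_\tau\le M_\tau$ on $\supp\nu$ for all $\tau>0$. Let $\mathcal C$ be the convex cone of continuous $g\ge0$ on $\B$ with $\int g\ud\lambda\le\int g\ud\mu$.

Call a compact set $E\subset\B$ {\em admissible} if $F$ is differentiable at each of its points and, for some $\kappa\in(0,1]$, we have $q\ge\kappa$ within distance $\kappa$ of $E$. For $\nu$-almost every $y$, the density $q$ is positive and continuous at $y$, and $F$ is differentiable at $y$. By inner regularity, there are admissible sets with $\nu(E)$ arbitrarily close to $1$.

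\medskip\noindent{\em Claim.} For each admissible $E$ there is $c_E>0$ such that every continuous $\psi>0$ on $\B$ admits a function $g\in\mathcal C$ with
\begin{equation}\label{eq:claim}
g<\psi,\qquad \int g\ud\lambda\ge c_E\int_E\psi(\nabla F(y))\ud y .
\end{equation}

\paragraph{Step 1: Bounded overlap.}
Put $s=\kappa/2\le1/2$ and $c=\kappa s^d$. Let $y\in E$, $v\in\B$ and $y'=(1-s)y+sv$. Then $q(y')\ge\kappa$. If $F$ is differentiable at $y'$, the point $\nabla F(y')$ minimizes $(1-s)D(\cdot,y)+sD(\cdot,v)$ over $\B$, because this function differs from $D(\cdot,y')$ by a constant. Since $D\ge0$ and $s\le1-s$, it follows that
\[
D(\nabla F(y'),y)\le D(x,y)+D(x,v)\qquad\text{for every }x\in\B .
\]
Changing variables from $y'$ to $v$ gives
\[
\Lambda_\tau(y)\ge c\,e^{-D(x,y)/\tau}\int_\B e^{-D(x,v)/\tau}\ud v .
\]
Consequently,
\begin{equation}\label{eq:overlap}
c\int_E\frac{e^{-2D(x,y)/\tau}}{\Lambda_\tau(y)}\ud y\le1\qquad\text{for all }x\in\B,\ \tau>0 .
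\end{equation}
Integrating \eqref{eq:breg} over $|y'-y|\le\tau$ also gives
\begin{equation}\label{eq:crude}
e^{-2}\kappa|\B|\tau^d\le\Lambda_\tau(y)\le1\qquad\text{for }y\in E,\ \tau\le\kappa .
\end{equation}

\paragraph{Step 2: Proof of the claim.}
Define
\[
g_\tau(x)=\frac c4\int_E\psi(\nabla F(y))\,\frac{e^{-2D(x,y)/\tau}}{\Lambda_\tau(y)}\ud y .
\]
By (iv) at temperature $\tau/2$, we have $g_\tau\in\mathcal C$. The map $\nabla F$ is continuous on $E$, so the set of pairs $(x,y)\in\B\times E$ with $\psi(\nabla F(y))\ge2\psi(x)$ is compact. On this set $x\ne\nabla F(y)$, so $D$ is bounded below there by a positive constant. By \eqref{eq:crude}, these pairs contribute $o(1)$ to $g_\tau(x)$ as $\tau\to0$, uniformly in $x$. By \eqref{eq:overlap}, the remaining pairs contribute at most $\psi(x)/2$. Hence $g_\tau<\psi$ for all small $\tau$. Moreover,
\[
\int g_\tau\ud\lambda=\frac c4\int_E\psi(\nabla F(y))\,\frac{\Lambda_{\tau/2}(y)}{\Lambda_\tau(y)}\ud y .
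\]
Let $g$ be the average of $g_\tau$ over $\tau=2^{-n},\dots,2^{-2n+1}$. By the inequality of arithmetic and geometric means, the average of the corresponding ratios is at least $(\Lambda_{2^{-2n}}(y)/\Lambda_{2^{-n}}(y))^{1/n}$. By \eqref{eq:crude}, this is at least $4^{-d}/2$ on $E$ once $n$ is large. This proves \eqref{eq:claim} with $c_E=c\,4^{-d}/8$, which does not depend on $\psi$.

\paragraph{Step 3: Exhaustion.}
Fix a continuous $\psi>0$. Choose $g_n\in\mathcal C$ with $g_n<\psi$ such that $\int g_n\ud\lambda$ tends to its supremum over all such functions. Apply the claim to $\psi-g_n$ and add the resulting function to $g_n$. The sum is again in $\mathcal C$ and below $\psi$. Therefore
\[
\int_E(\psi-g_n)(\nabla F(y))\ud y\longrightarrow0
\]
for every admissible $E$. The integrands are non-negative and uniformly bounded, and $\nu(E)$ can be taken close to $1$. Hence $\int(\psi-g_n)\ud\lambda\to0$. Since $\int g_n\ud\lambda\le\int g_n\ud\mu\le\int\psi\ud\mu$, we obtain $\int\psi\ud\lambda\le\int\psi\ud\mu$. Thus $\lambda\le\mu$. Both are probability measures, so they are equal. \qed

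\subsection{Proof of Proposition \ref{prop:map}}\label{app:map}
At a point $z$ where $F$ is differentiable, define
\[
\beta_s(z)=\max_{|v|\le2s}\,\bigl[F(z+v)-F(z)-\ip{\nabla F(z)}v\bigr].
\]

\begin{lemma}\label{lem:osc}
If $\nu$ is $L$-regular, then $\int\beta_s\ud\nu\le4d^2Ls^2$ for all $s>0$. Moreover,
\begin{equation}\label{eq:local}
s\,|x-\nabla F(z)|\le D(x,y)+\beta_s(z)\qquad\text{for }x\in\B,\ |y-z|\le s .
\end{equation}
\end{lemma}

\begin{proof}
The function in brackets is convex and non-negative in $v$. The ball of radius $2s$ lies in the convex hull of the vectors $\pm u_i$, where $u_i=2s\sqrt d\,e_i$. Hence
\[
\beta_s(z)\le\sum_{i=1}^d\bigl[F(z+u_i)+F(z-u_i)-2F(z)\bigr].
\]
Regularity gives $\|q(\cdot+u)-q\|_{L^1}\le L|u|$ for small $u$, and then for all $u$ by the triangle inequality. The $\nu$-integral of the $i$-th term therefore equals
\[
\int[F(z+u_i)-F(z)]\,[q(z)-q(z+u_i)]\ud z\le L|u_i|^2 .
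\]
This proves the first assertion. If $|v|\le s$ and $|y-z|\le s$, then $F(y+v)-F(y)\le\ip{\nabla F(z)}v+\beta_s(z)$. Combine this with \eqref{eq:young} and maximize over $v$ to get \eqref{eq:local}.
\end{proof}

Apply \eqref{eq:local} with $z=y$ and $x=T_\circ(y)$. Since $\int D(T_\circ(y),y)\ud\nu=\gap(f)$,
\[
\|T_f-T_\circ\|_{L^1(\nu)}\le\gap(f)/s+4d^2Ls .
\]
Optimizing in $s$ gives the first bound in \eqref{eq:map}. Exchanging the roles of $f$ and $f_\circ$ replaces $\gap(f)$ by
\[
\int f_\circ\ud(\lambda-\mu)+\Bigl[J(f_\circ)-\int\ip{T_f(y)}y\ud\nu\Bigr].
\]
The first term is at most $\W_1(\lambda,\mu)$. The bracket is the difference between the maximal correlations of $\nu$ with $\mu$ and with $\lambda$. By gluing couplings and using $|y|\le1$, it is also at most $\W_1(\lambda,\mu)$. This proves \eqref{eq:map}.

For \eqref{eq:descent}, use \eqref{eq:local} with $z=y$ again:
\[
(f+u)^\star(y)-F(y)=\max_{x\in\B}\,[-u(x)-D(x,y)]\le-u(\nabla F(y))+\beta_s(y).
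\]
Integrating against $\nu$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:random}}\label{app:random}
Since $\W_1\le2$ on $\B$, we may assume that $d^2L\eps$ is smaller than a suitable absolute constant. Let $p$ be the density of $\mu$, and let $\zeta,\zeta'$ be independent standard Gaussian vectors. Set
\[
s=\eps^2,\qquad a=\sqrt{d/\eps},\qquad \rho=s/a,\qquad \underline q=\underline q_{2s},\qquad\overline p=\overline p_{5\eps}.
\]
Then $\tau=\eps\rho^2/(2d)$. Markov's inequality for $e^{|\zeta|^2/4}$ gives
\begin{equation}\label{eq:tail}
\delta_0\coloneqq\Prob(|\zeta|\ge a)\le2^{d/2}e^{-d/(4\eps)}\le\Bigl(\frac{\eps}{4d}\Bigr)^2 .
\end{equation}
Define the smoothed map
\[
S(z)=\E\,\nabla F(z+\rho\zeta)+\eps z .
\]
It is the gradient of a smooth function with Hessian at least $\eps I$, so it is injective.

\paragraph{Step 1: Localization.}
Let $\calG$ be the set of points $z\in\B$ at which $F$ is differentiable, $\beta_s(z)\le\eps^3$, and $\underline q(z)\ge\eps/|\B|$. By regularity, Lemma~\ref{lem:osc} and Markov's inequality,
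\begin{equation}\label{eq:good}
\int_{\calG}\underline q\ud z\ge1-2L\eps^2-\eps-4d^2L\eps\ge1-7d^2L\eps .
\end{equation}
Fix $z\in\calG$, and let $|y-z|<s$. By \eqref{eq:local}, every $x\in\partial F(y)$ lies within $\eps$ of $\nabla F(z)$. Hence
\begin{equation}\label{eq:S}
|S(z)-\nabla F(z)|\le\eps+2\delta_0+\eps\le3\eps .
\end{equation}
By \eqref{eq:local} again, $D(x,y)\ge\eps^3$ whenever $|x-\nabla F(z)|\ge2\eps$. For such $x$,
\[
e^{-D(x,y)/\tau}\le e^{-d\sqrt{2/\tau}}\le\tau^{d+1}.
\]
Every other $x$ satisfies $p(x)\le\overline p(S(z))$. Writing $Z(y)=\int_\B e^{-D(x,y)/\tau}\ud x$, we obtain
\[
M_\tau(y)\le\overline p(S(z))\,Z(y)+\tau^{d+1}.
\]
As in \eqref{eq:crude}, $\Lambda_\tau(y)\ge e^{-2}\eps\tau^d$, so $4\tau^{d+1}\le\eps\Lambda_\tau(y)$. The additive terms can thus be absorbed, and
\begin{equation}\label{eq:compare}
\Lambda_\tau(y)\le e^{3\eps}\,\overline p(S(z))\,Z(y)\qquad\text{if }|y-z|<s\text{ and }y\notin\calD .
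\end{equation}

\paragraph{Step 2: Two bounds that are linear in $F$.}
Let $A=(\nabla S(z))^{-1}$, so that $0\prec\tau A\preceq\frac{\rho^2}{2d}I$. Put $\xi=(\tau A)^{1/2}\zeta$ and
\[
U(y)=\tau^{-1}\,\E\,[F(y+\xi)-F(y)],\qquad V(y)=\tau^{-1}\,\E\,D(\nabla F(y+\xi),y).
\]
Both functions are non-negative on $\real^d$. We first show that
\begin{equation}\label{eq:upper}
Z(y)\le(2\pi\tau)^{d/2}(\det A)^{-1/2}\exp\bigl(U(y)-d/2\bigr).
\end{equation}
Let $H$ denote differential entropy. Talagrand's inequality states that a random vector $X'$ with a density and finite second moment can be coupled with $\zeta$ so that $\frac12\E|X'-\zeta|^2$ is at most the relative entropy of $X'$ with respect to $\zeta$. Equivalently,
\[
H(X')\le\tfrac d2\log(2\pi)-\tfrac d2+\E\ip{X'}\zeta .
\]
Let $X$ have density $e^{-D(\cdot,y)/\tau}/Z(y)$ on $\B$, and take $X'=(A/\tau)^{1/2}X$. By \eqref{eq:young},
\[
\E\ip{X'}\zeta=\tau^{-1}\E\ip X\xi\le\tau^{-1}\E D(X,y)+U(y).
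\]
Since $\log Z(y)=H(X)-\tau^{-1}\E D(X,y)$ and $H(X)=H(X')+\frac12\log\det(\tau A^{-1})$, this gives \eqref{eq:upper}.

Next let $|y-z|<s$. On the event $|\zeta|<a$ we have $|\xi|<s$, and therefore $q(y+\xi)\ge\underline q(z)$. A change of variables yields
\[
\Lambda_\tau(y)\ge\underline q(z)\,(2\pi\tau)^{d/2}(\det A)^{1/2}\;
\E\Bigl[\mathbf 1_{|\zeta|<a}\exp\Bigl(\tfrac12|\zeta|^2-\tau^{-1}D(\nabla F(y+\xi),y)\Bigr)\Bigr].
\]
Apply Jensen's inequality conditionally on $|\zeta|<a$. We use $D\ge0$, the bound \eqref{eq:tail}, and $\E[|\zeta|^2\mathbf 1_{|\zeta|\ge a}]\le d\sqrt{3\delta_0}$. The result is
\begin{equation}\label{eq:lower}
\Lambda_\tau(y)\ge\underline q(z)\,(2\pi\tau)^{d/2}(\det A)^{1/2}\exp\Bigl(\frac d2-\eps-\frac{V(y)}{1-\delta_0}\Bigr).
\end{equation}
Combine \eqref{eq:compare}, \eqref{eq:upper} and \eqref{eq:lower}. If $|y-z|<s$ and $y\notin\calD$, then $\overline p(S(z))>0$ and
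\begin{equation}\label{eq:bellman}
d-4\eps+\log\frac{\underline q(z)}{\overline p(S(z))\det\nabla S(z)}\le\frac{U(y)+V(y)}{1-\delta_0}.
\end{equation}

\paragraph{Step 3: Averaging over $y$.}
By \eqref{eq:breg},
\[
U(y)+V(y)=\tau^{-1}\E\ip{\nabla F(y+\xi)}\xi .
\]
Let $\xi'=(\rho^2I-\tau A)^{1/2}\zeta'$. Then $\xi+\xi'$ has the law of $\rho\zeta$, and $\E[\xi\mid\xi+\xi']=\tau\rho^{-2}A(\xi+\xi')$. Gaussian integration by parts gives
\begin{equation}\label{eq:trace}
\E\,(U+V)(z+\xi')=\rho^{-1}\E\ip{\nabla F(z+\rho\zeta)}{A\zeta}=\operatorname{Tr}\bigl(A(\nabla S(z)-\eps I)\bigr)\le d .
\end{equation}
Set $b(z)=\Prob(|\zeta'|<a,\ z+\xi'\in\calD)$. Inequality \eqref{eq:bellman} holds at $y=z+\xi'$ on an event of probability $1-\delta_0-b(z)$, and $U+V\ge0$ off that event. If $b(z)\le1/4$, then \eqref{eq:trace} shows that the left side of \eqref{eq:bellman} is at most
\[
\frac d{(1-\delta_0)(1-\delta_0-b(z))}\le d\,\bigl(1+4\delta_0+2b(z)\bigr)\le d+\eps+2d\,b(z).
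\]
It follows that, for all $z\in\real^d$,
\begin{equation}\label{eq:MA}
m(z)\coloneqq\mathbf 1_{\calG}(z)\,\underline q(z)\,\bigl(1-4d\,b(z)\bigr)_+\le e^{5\eps}\,\overline p(S(z))\det\nabla S(z).
\end{equation}
Indeed, the left side vanishes when $z\notin\calG$ or $b(z)>1/4$.

\paragraph{Step 4: Comparison of total masses.}
The covariance of $\xi'$ lies between $(1-\frac1{2d})\rho^2I$ and $\rho^2I$. Its density is therefore at most twice the density $\gamma_\rho$ of $\rho\zeta$, for every $z$. Also $\underline q(z)\le q(y)$ when $|y-z|<s$. Thus
\[
\int_{\calG}\underline q(z)\,b(z)\ud z\le2\int_{\calD}q(y)\int\gamma_\rho(y-z)\ud z\ud y=2\nu(\calD).
\]
Together with \eqref{eq:good}, this gives
\[
m\le q,\qquad\int m\ud z\ge1-\omega,\qquad\text{where }\ \omega=7d^2L\eps+8d\,\nu(\calD).
\]
Let $\alpha=S\#(m\ud z)$. By \eqref{eq:MA} and the change of variables formula, $\alpha$ is dominated by the measure $e^{5\eps}\overline p\ud x$. So is $\mu$. The dominating measure has mass at most $e^{5\eps}(1+5L\eps)\le1+11L\eps$. Hence
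\[
|\alpha-\mu|(\real^d)\le\omega+22L\eps .
\]
Let $\phi$ be $1$-Lipschitz on $\real^d$ with $|\phi|\le1$; such functions suffice to compute $\W_1$ on $\B$. By \eqref{eq:S}, we have $|\int\phi\ud\lambda-\int\phi\ud\alpha|\le\omega+3\eps$. Therefore $\W_1(\lambda,\mu)\le2\omega+25L\eps$, which proves \eqref{eq:main}. \qed

\subsection{Proofs of Theorem \ref{thm:landscape} and Corollary \ref{cor:noise}}\label{app:landscape}
The usual volume argument gives a net with at most $(1+8/(\eps\tau))^d\le(18d^2/\eps^7)^d$ points. Let $f=f_\theta$, and move $w$ toward the $j$-th vertex of the simplex, $j\ge1$. The derivative of $f(x)$ is
\[
\tau\bigl(e^{(\ip x{y_j}-f(x))/\tau}-1\bigr)=\tau\bigl(e^{F(y_j)/\tau}e^{-D(x,y_j)/\tau}-1\bigr).
\]
By \eqref{eq:deriv}, stationarity in $w$ implies $\Lambda_\tau(y_j)\le M_\tau(y_j)$ for all $j$. Given $y\in\B$, choose $y_j$ within $\eps\tau/4$ of $y$. Since $D$ is $2$-Lipschitz in $y$,
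\[
\Lambda_\tau(y)\le e^{\eps/2}\Lambda_\tau(y_j)\le e^{\eps/2}M_\tau(y_j)\le e^{\eps}M_\tau(y).
\]
So $\nu(\calD)=0$, and \eqref{eq:landscape} follows from \eqref{eq:main} and \eqref{eq:map}. If $g_\vartheta$ is $R$-Lipschitz with $R\ge1$, then so is $f_\theta$, and \eqref{eq:gapW} bounds the gap. This proves the theorem.

In the corollary, $\mu$ and $\nu$ are $(3d/s)$-regular, so the gap of $f_\theta$ for this pair is at most $6C_0Rs$. Removing the noise changes the objective of an $R$-Lipschitz potential by at most $(R+1)s$. It changes the maximal correlation by at most $2s$. The total is at most $10C_0Rs$. \qed

\subsection{Proofs of Theorems \ref{thm:sgd} and \ref{thm:progressive}}\label{app:sgd}

\paragraph{Proof of Theorem \ref{thm:sgd}.}
The function $(x,\theta)\mapsto f_\theta(x)$ has a Lipschitz gradient on $\B\times\Theta$. By \eqref{eq:deriv},
\[
\nabla\tilde J(\theta)=\int\nabla_\theta f_\theta\ud(\mu-\lambda_{f_\theta}),
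\]
and this is continuous in $\theta$. The difference $f_{\theta'}-f_\theta$ is $O(|\theta'-\theta|)$-Lipschitz in $x$. It equals $\ip{\nabla_\theta f_\theta}{\theta'-\theta}$ up to $O(|\theta'-\theta|^2)$. By \eqref{eq:descent}, there is a constant $B$ such that
\[
\tilde J(\theta')\le\tilde J(\theta)+\ip{\nabla\tilde J(\theta)}{\theta'-\theta}+B|\theta'-\theta|^2\qquad\text{on }\Theta .
\]
Let $e_k$ be the error of the batch gradient in \eqref{eq:sgd}, and let $v_k=\theta_{k+1}-\theta_k$. The projection satisfies $\ip{\nabla\tilde J(\theta_k)+e_k}{v_k}\le-|v_k|^2/\eta$. For $\eta\le1/(4B)$ we obtain
\[
\tilde J(\theta_{k+1})\le\tilde J(\theta_k)-\frac{|v_k|^2}{2\eta}+\eta|e_k|^2 .
\]
Since $\E|e_k|^2=O(1/N_k)$, the series $\sum|e_k|^2$ converges almost surely. As $\tilde J$ is bounded below, $v_k\to0$ and $e_k\to0$. Every limit point $\theta$ therefore satisfies $\theta=\operatorname{Proj}_\Theta(\theta-\eta\nabla\tilde J(\theta))$, and so it is stationary in $w$. The left sides of \eqref{eq:landscape} are continuous on the compact set $\Theta$. Theorem~\ref{thm:landscape} now gives the result. \qed

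\paragraph{Proof of Theorem \ref{thm:progressive}.}
Suppose that $f_k$ is an $R$-Lipschitz potential. Then $u$ is $2R$-Lipschitz, so each summand of $\widehat\Gamma$ has absolute value at most $4R$, and $0\le t\le1$. Thus $f_{k+1}=(1-t)f_k+t\max(f_k,\ell)$ is again an $R$-Lipschitz potential.

Let $\Gamma=\Gamma(y,h)$ be computed for $f_k$, and put $e=\widehat\Gamma-\Gamma$. By \eqref{eq:descent} and the bound on $\eta$,
\[
J(f_{k+1})-J(f_k)\le-t\Gamma+\frac{t^2}{4\eta}
\le\eta\Bigl(-\tfrac12\widehat\Gamma_+^2+e^2\Bigr)
\le\eta\Bigl(-\tfrac14\Gamma_+^2+\tfrac32e^2\Bigr).
\]
Define $G(f)=\E\,\Gamma(y,h)_+^2$, where $y\sim\nu$ and $h$ is standard exponential. Since $\E e^2\le16R^2/k^2$,
\begin{equation}\label{eq:rec}
\E\gap(f_{k+1})\le\E\gap(f_k)-\frac\eta4\,\E\,G(f_k)+\frac{24\eta R^2}{k^2}.
\end{equation}
Retraining as in the statement preserves this inequality. By \eqref{eq:gapW}, $\gap(f_1)\le4R$. So $\sum_k\E\,G(f_k)$ is bounded in terms of $R$ and $\eta$. In particular, $G(f_k)\to0$ almost surely.

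\smallskip
(i) The functionals $G$ and $\gap$ are unchanged by adding constants, and they are continuous under uniform convergence of $R$-Lipschitz potentials. If $G(f)=0$, then $\Gamma\le0$ on $\supp\nu\times(0,\infty)$, because $\Gamma$ is continuous. Theorem~\ref{thm:exact} then gives $\gap(f)=0$. The $R$-Lipschitz potentials with $f(0)=0$ form a compact set. Hence $G(f_k)\to0$ implies $\gap(f_k)\to0$. Convergence of the maps follows from \eqref{eq:map}.

\smallskip
(ii) Let $f$ be an $R$-Lipschitz potential with $\delta=\gap(f)/(2R)>0$. By \eqref{eq:gapW}, $\delta\le\W_1(\lambda_f,\mu)\le2$. Apply Theorem~\ref{thm:random} with $\eps=\delta/(2C_0d^2L)$. It gives $\nu(\calD)\ge\delta/(2C_0d)\ge\eps$. By \eqref{eq:mixture} and $\tau\le1$,
\[
\E\,\Gamma(y,h)_+\ge\tau^2\int(\Lambda_\tau-M_\tau)_+\ud\nu\ge\tau^{d+3}\eps .
\]
Therefore $G(f)\ge c\,\gap(f)^n$, with $n=12d+38$ and $c=c(d,L,R)>0$. By Jensen's inequality, $\sum_k(\E\gap(f_k))^n$ is bounded in terms of $d,L,R,\eta$. So some index $j\in[k/2,k]$ satisfies $\E\gap(f_j)=O(k^{-1/n})$. Finally, \eqref{eq:rec} gives $\E\gap(f_k)\le\E\gap(f_j)+O(1/k)$. \qed

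\end{document}
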